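# Bounded Memory and the Right to Decide Early

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wilson's (2014) model, a decision maker with finitely many memory states watches free signals about a binary state of the world until a geometrically distributed deadline. He then takes one of two actions. I ask what he would gain from the right to act before the deadline. The answer is exactly one memory state, for every prior, termination chance, and finite full-support signal. Unless a memory state is redundant, the optimal rules of the two problems are mirror images: one responds to a string of signals as the other responds to that string read backwards. The same reversal turns discounted sequential testing into protection against a worst-case initial memory state. I also show that rules moving one step at a time are optimal for all priors, memory sizes, and termination chances if and only if all informative signals are equally strong.

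## 1. Introduction

A Bayesian who receives free signals never gains by committing to an action early. A decision maker (DM) with a finite memory may gain, since later signals can wash away what he now knows. Wilson (2014) touches on this point. She observes that in his two most confident memory states, her DM would be willing to end the problem. Her footnote 27 explains that he could replace some of his inertia by random termination and earn the same payoff.

That kind of termination depends only on the memory state. Suppose instead that the DM may act on the signal in front of him, before it is compressed into memory. What is this right worth?

Proposition 1 shows that, in Wilson's setting of two actions and two states of the world, it is worth exactly one memory state:

> A DM with $N$ memory states who may stop earns the same optimal payoff as a DM with $N+1$ memory states who must wait.

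No limit is taken, and neither payoff needs to be computed. The identity holds for every termination chance, prior, and full-support multinomial signal.

The two DMs reach this payoff by different behavior. I first show that each can restrict attention to monotone protocols. A monotone protocol can be run backwards by asking how high the memory state must have been, before the last few signals, for the DM to end up taking the high action. With $N+1$ ordered states, there are $N$ proper thresholds, along with the answers "no state suffices" and "every state suffices." Once either of these two answers is reached, earlier signals are irrelevant. So the backward process has $N$ memory states and two ways to stop. Since signals are i.i.d., reversing them leaves the payoff unchanged. The backward process is the classical dual of Siegmund (1976). My contribution is to show that it identifies the two optimization problems.

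Proposition 2 extends the correspondence to Wilson's game among selves, where it exchanges beliefs with indifference cutoffs. Proposition 3 applies it to an impatient DM with no deadline. With three actions or three states of the world, the one-state exchange rate can fail. Proposition 4 gives the identity that replaces it when there are many actions and two states of the world.

I then describe the optimal rules. Wilson proves that memory moves one step at a time when the termination chance is small, and also in a three-state example. Proposition 5 determines exactly which signals give this ladder structure for all termination chances, priors, and memory sizes. They include every symmetric binary signal.

Finally, the right to stop changes the model's behavioral predictions. For small termination chances, a confident DM who may stop no longer ignores almost all contrary evidence. And all order effects are reversed.

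## 2. The Model of a Decision Maker Who May Stop

The state of the world is $\theta\in\{H,L\}$, with prior chance $p_0\in(0,1)$ of $H$. Action 0 pays zero, and action 1 pays $\pi^H>0$ or $\pi^L<0$. The *prior bias* is $\beta=p_0\pi^H/((1-p_0)|\pi^L|)$.

Given $\theta$, signals $s\in\{1,\dots,S\}$ are i.i.d. with chances $\mu^\theta_s>0$. The likelihood ratio $\xi(s)=\mu^H_s/\mu^L_s$ is nondecreasing and not constant. The termination chance is $\eta\in(0,1)$, and I write $\delta=1-\eta$. The number $T$ of signals before the deadline is independent of everything else, with $\Pr(T=t)=\eta\delta^t$.

A *protocol* $(g,\sigma,d)$ on a finite set of states has three parts: an initial distribution $g$ (a row vector), a stochastic matrix $\sigma^s$ for each signal, and a column vector $d$ of chances of taking action 1. After the string $w=s_1\cdots s_t$, it takes action 1 with chance

$$\varphi(w)=g\,\sigma^{s_1}\cdots\sigma^{s_t}\,d .$$

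Let $a^\theta$ be the expectation of $\varphi(s_1\cdots s_T)$ given $\theta$. Up to a positive factor, the DM's payoff is $\beta a^H-a^L$.

I compare two kinds of protocol.

- An *ordinary protocol* with $M$ memory states has states $1,\dots,M$. Its optimal payoff is $\Pi(M)$. This is Wilson's problem.
- A *stopping protocol* with $N\ge0$ memory states has states $0,1,\dots,N+1$. The *exits* $0$ and $N+1$ are absorbing, with $d_0=0$ and $d_{N+1}=1$. Its optimal payoff is $W(N)$.

Exits do not count as memory states, since a DM who has acted has nothing left to remember. Both maxima exist by compactness, and plainly $\Pi(N)\le W(N)\le\Pi(N+2)$. Mixing in $g$ or $d$ is convenient but never raises the optimal payoff, which is affine in each.

## 3. Preliminary Analysis and a Backward Reformulation

Let $P^\theta=\sum_s\mu^\theta_s\sigma^s$. Let $u^\theta_i$ be the chance of eventually taking action 1 from state $i$, and $f^\theta_i$ the chance of being in state $i$ at the deadline. These uniquely solve

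$$u^\theta=\eta d+\delta P^\theta u^\theta,\qquad f^\theta=\eta g+\delta f^\theta P^\theta, \tag{1}$$

and $a^\theta=gu^\theta=f^\theta d$. State $i$ is *reached* if $f_i^\theta>0$. By full support, this does not depend on $\theta$.

I measure beliefs by likelihood ratios weighted by the stakes, so that the prior is $\beta$ and action 1 is best at beliefs above 1. At belief $x>0$, state $i$ is worth $v_i(x)=xu^H_i-u^L_i$. Put $V=\max_i v_i$. By (1),

$$v_i(x)=\eta d_i(x-1)+\delta\sum_s\mu^L_s\sum_j\sigma^s_{ij}\,v_j(x\xi(s)). \tag{2}$$

The *belief* of a reached state is $x_i=\beta f^H_i/f^L_i$. The *arrivals* at state $i$ are the prior $\beta$, if $g_i>0$, and the posteriors $x_j\xi(s)$ of reached memory states $j$ with $\sigma^s_{ji}>0$. By (1), the belief of a reached memory state is an average of its arrivals, with positive weights.

A protocol is a *team equilibrium* if:

1. every arrival $x$ at any state $i$ obeys $v_i(x)=V(x)$; and
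2. $d_i$ maximizes $d\,(x_i-1)$ in every reached memory state.

This is Wilson's notion, with the initial state also chosen optimally.

For any distribution $p$ on the states, write $p(>j)=\sum_{k>j}p_k$. Call a protocol *monotone* if $d_i$ and every tail $\sigma^s_i(>j)$ are nondecreasing in $i$. Say that $z\in\mathbb R^2$ *dominates* $z'$ if $z^H\ge z'^H$ and $z^L\le z'^L$. One protocol dominates another if its pair $(a^H,a^L)$ does, so that it errs weakly less in both states of the world.

**Lemma 1 (Monotone Domination).** *For every protocol, there is a monotone protocol of the same kind and size such that, after relabeling memory states, each new pair $(u_i^H,u_i^L)$ dominates the old one.*

Keeping the initial distribution, the new protocol dominates the old. Appendix A.1 proves the lemma in a form that also covers impatience and many actions.

Now fix a monotone ordinary protocol with $M$ states. Its *mirror* $(\hat g,\hat\sigma,\hat d)$ has states $k=0,\dots,M$, where $k$ stands for the set of the $k$ highest original states. It is defined by

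$$\hat\sigma^s_k(>M-i)=\sigma^s_i(>M-k),\qquad \hat g(>M-i)=d_i,\qquad \hat d_k=g(>M-k), \tag{3}$$

for $1\le i\le M$ and $0\le k\le M$. The initial distribution and the decision rule trade places.

**Lemma 2 (Reading Backwards).** *The mirror map is a bijection from monotone ordinary protocols with $M$ memory states to monotone stopping protocols with $M-1$ memory states. It satisfies*

$$\hat\varphi(s_t\cdots s_1)=\varphi(s_1\cdots s_t), \tag{4}$$

$$u^\theta_i=\hat f^\theta(>M-i),\qquad \hat u^\theta_k=f^\theta(>M-k). \tag{5}$$

*In particular, it preserves $a^H$ and $a^L$.*

*Proof.* The array $\sigma^s_i(>M-k)$ is nondecreasing in both $i$ and $k$. It equals 0 at $k=0$ and 1 at $k=M$. For fixed $i$, any such array lists the tails of a row of a monotone matrix on $\{1,\dots,M\}$. For fixed $k$, it lists the tails of a row of a monotone matrix on $\{0,\dots,M\}$ with absorbing ends. Every monotone matrix of either type arises from exactly one array. The other two equations in (3) likewise match distributions with their tails. This proves the bijection.

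Let $J_{ik}=1$ if $i+k>M$, and $J_{ik}=0$ otherwise. Then (3) reads

$$\sigma^sJ=J(\hat\sigma^s)^\top,\qquad d=J\hat g^\top,\qquad gJ=\hat d^\top .$$

Moving $J$ through the product $g\sigma^{s_1}\cdots\sigma^{s_t}J\hat g^\top$ and transposing gives (4). Moving it through $\sum_t\eta\delta^t(P^\theta)^t$ gives (5). Finally, a string and its reversal are equally likely given $\theta$. ∎

## 4. General Properties of the Right to Stop

**Proposition 1 (The Value of Stopping).** *Every ordinary protocol with $N+1$ memory states is dominated by a stopping protocol with $N$ memory states, and conversely. Hence, for all $N\ge 0$ and all $\beta,\eta,\mu$,*

$$W(N)=\Pi(N+1).$$

*Proof.* Apply Lemma 1, and then the mirror map or its inverse. ∎

Because the comparison is by domination, the exchange rate is the same for a minimax DM, or for one who caps one error chance and minimizes the other.

I next compare behavior. Suppose that $u^\theta_{j+1}>u^\theta_j$ for both $\theta$. The lines $v_j$ and $v_{j+1}$ then cross at the *cutoff*

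$$y_j=\frac{u^L_{j+1}-u^L_j}{u^H_{j+1}-u^H_j}.$$

Call a monotone protocol *regular* if all memory states are reached, and if the values $u^H_i,u_i^L$, the beliefs of memory states, and the cutoffs all strictly increase with the state. State $i$ is then a best destination exactly for beliefs in $[y_{i-1},y_i]$, where missing end cutoffs are read as $0$ and $\infty$.

**Lemma 3 (Regularity).** *Let $M\ge2$ and $\Pi(M)>\Pi(M-1)$. Every optimal ordinary protocol with $M$ memory states, and every optimal stopping protocol with $M-1$, is a regular team equilibrium once memory states are labeled by belief.*

The proof, in Appendix A.2, adapts Wilson's Propositions 1 and 2 and rules out ties.

**Proposition 2 (Mirror Images).**

*(a) The mirror map is a payoff-preserving bijection between regular ordinary team equilibria with $M$ memory states and regular stopping team equilibria with $M-1$. It exchanges beliefs and cutoffs:*

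$$\hat x_k=\beta/y_{M-k},\qquad \hat y_m=\beta/x_{M-m}. \tag{6}$$

*(b) If $\Pi(M)>\Pi(M-1)$, the optimal stopping protocols with $M-1$ memory states are, up to labels, exactly the mirrors of the optimal ordinary protocols with $M$.*

*Proof.* Taking differences in (5) gives

$$u^\theta_{j+1}-u^\theta_j=\hat f^\theta_{M-j},\qquad \hat u^\theta_{m+1}-\hat u^\theta_m=f^\theta_{M-m}. \tag{7}$$

This yields (6), and shows that a protocol is regular exactly when its mirror is.

A regular protocol is a team equilibrium exactly when each chance below is 1 if the adjacent inequality holds, and 0 if the strict reverse inequality holds:

$$\sigma^s_i(>j):\ x_i\xi(s)>y_j;\qquad g(>j):\ \beta>y_j;\qquad d_i:\ x_i>1.$$

Here $i$ runs over memory states and $j$ over cutoffs. Put $k=M-j$ and $m=M-i$. By (3) and (6), these three conditions become

$$\hat\sigma^s_k(>m):\ \hat x_k\xi(s)>\hat y_m;\qquad \hat d_k:\ \hat x_k>1;\qquad \hat g(>m):\ \beta>\hat y_m.$$

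These are the equilibrium conditions of the mirror, which proves (a). Part (b) follows from Proposition 1 and Lemma 3. ∎

So far, waiting has been free. Consider instead a discounted version of Wald's problem. There is no deadline, and a correct decision after $\tau$ signals is discounted by $\delta^\tau$. A *test* is the pair $(g,\sigma)$ of a stopping protocol. Its *score* is

$$\big(\mathbb E^H[\delta^\tau;\text{ action }1],\ \mathbb E^L[\delta^\tau;\text{ action }0]\big).$$

For an ordinary protocol facing Wilson's deadline, define the *guarantee*

$$\big(\min_i u^H_i,\ \min_i(1-u^L_i)\big).$$

These are the chances of a correct decision when an adversary who knows $\theta$ picks the initial memory state.

**Proposition 3 (Impatience and Bad First Impressions).** *The score of every test with $N$ memory states is weakly exceeded in both coordinates by the guarantee of an ordinary protocol with $N+1$ memory states, and conversely.*

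*Proof.* Let $M=N+1$. By (5), a monotone ordinary protocol has guarantee $(u_1^H,1-u^L_M)=(\hat f^H_M,\hat f^L_0)$. Since $\Pr(T\ge t)=\delta^t$, this is the score of its mirror. So it suffices to show that monotonicity costs nothing on either side.

For guarantees, this follows from Lemma 1, since domination there holds state by state. For a test, replace $d_i$ at each memory state in (1) by 0 when $\theta=H$ and by 1 when $\theta=L$. The score is then $(gu^H,1-gu^L)$, and Appendix A.1 applies with $R=\{(0,1)\}$. ∎

Both binary assumptions matter for Proposition 1. Appendix A.4 gives examples with $W(2)<\Pi(3)$, one with three actions and one with three states of the world. But with many actions, a different identity holds.

Keep two states of the world, and allow $A\ge2$ actions, each uniquely optimal at some belief. After normalizing payoffs, the actions are points $r_1=(0,0),\dots,r_A=(1,1)$, and the DM maximizes $\beta\,\mathbb E^Hr^H-\mathbb E^Lr^L$. The increments $\nu_e=r_{e+1}-r_e$ are positive, and $\nu^H_e/\nu^L_e$ decreases in $e$. They sum to one in each coordinate, and so define a signal with $A-1$ realizations.

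**Proposition 4 (Many Actions).** *The optimal payoff with these $A$ actions and $N+1$ memory states equals that of a two-action DM with $N$ memory states who may stop, and who picks his initial state after seeing one conditionally independent signal with chances $\nu^\theta_e$.*

*Proof.* Apply Appendix A.1 with $R=\operatorname{conv}\{r_1,\dots,r_A\}$. The first DM may then use monotone transitions, and in state $i$ a mixed action $\sum_e d^e_i\nu_e$ with each $d^e_i\in[0,1]$ nondecreasing in $i$. The mirrors of the protocols $(g,\sigma,d^e)$ differ only in their initial distributions $\hat g^e$. Starting from $\hat g^e$ after the opening signal $e$ gives the second DM the same payoff.

Conversely, the second DM may use a monotone protocol by Lemma 1. The inverse mirror map then yields points $\sum_ed^e_i\nu_e$ with $d^e_i\in[0,1]$. Each is dominated by a mixed action, since shifting weight to lower $e$ at a fixed $L$-coordinate raises the $H$-coordinate. ∎

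## 5. An Analytical Example, and Balanced Signals

Let the signal be $h$ or $l$, matching the state of the world with chance $q>1/2$, and let $\beta=1$. With two memory states, an ordinary DM can follow the last signal. His mirror has no usable memory, and acts on the first signal.

With three states, Wilson (2014, §5) finds a symmetric team equilibrium. It starts in state 2, has $d=(0,\frac12,1)$, and leaves state 2 in the direction of the signal. After a contrary signal, it returns from an extremal state to state 2 with chance

$$\varepsilon=\frac{\sqrt{\eta(2-\eta)}-\eta}{1-\eta}.$$

By (3), the mirror has two memory states, "leaning low" and "leaning high," and starts by tossing a coin between them. A contrary signal always reverses the leaning. A confirming signal triggers a decision with chance $\varepsilon$. At the deadline, the DM follows his leaning. This is a team equilibrium by Proposition 2(a). As a check on (4), Wilson's DM takes action 1 with chance $1-\varepsilon/2$ after $hl$, and the mirror does so after $lh$.

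Both protocols are *ladders*: $d$ is nondecreasing, and no signal moves the state by more than one step. Call the signal *balanced* if, for some $\rho>1$, every likelihood ratio is $1/\rho$, $1$, or $\rho$.

**Proposition 5 (Ladders).**

*(a) Let the signal be balanced. For all $\beta$, $\eta$, and $M$ with $\Pi(M)>\Pi(M-1)$, every optimal ordinary protocol with $M$ memory states is a ladder when labeled by belief. So is every optimal stopping protocol with $M-1$.*

*(b) If the signal is not balanced, there are $\beta$, $\eta$, and $M$ for which no ladder is optimal in either problem.*

When $\Pi(M)=\Pi(M-1)$, one can pass to the smallest memory with the same value. So with balanced signals, some ladder is always optimal.

The proof of (a), in Appendix A.3, compares protocols globally. If two cutoffs are less than one signal apart, I spread them out and interpolate $V$ linearly on the new grid. This raises $V$ without adding states. The higher function remains attainable, because a balanced signal carries each altered cell into a single cell of the grid.

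## 6. Optimal Stopping with Low Termination Chances

In this section, let $\xi$ be strictly increasing, $M\ge3$, and $1\le\beta<(\xi(S)/\xi(1))^{M-1}$. I use two results of Wilson (2014).

- Her Proposition 3 computes $\lim_{\eta\to0}\Pi(M)$, and implies $\Pi(M)>\Pi(M-1)$ for small $\eta$.
- Her Proposition 4 says that for small $\eta$, an optimal ordinary protocol moves only one step up after signal $S$, or one step down after signal 1. These chances are of exact order $\sqrt\eta$ out of states 1 and $M$, and are bounded away from zero out of all other states.

**Corollary 1 (Optimal Stopping).** *Under these assumptions, as $\eta\to0$, an optimal stopping protocol with $N=M-1$ memory states has the following properties.*

*(a) It moves only one step up after signal $S$, or one step down after signal 1.*

*(b) The chances of all such moves between memory states are bounded away from zero.*

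*(c) It stops only after signal $S$ in state $N$, or signal 1 in state 1, with chances of exact order $\sqrt\eta$.*

*(d) Absent a deadline, its expected stopping time $\mathbb E^\theta\tau$ is of exact order $\eta^{-1/2}$. The deadline comes first with chance $O(\sqrt\eta)$.*

*Proof.* By Proposition 2(b), the protocol mirrors an optimal ordinary one. By (3), its only moves have chances

$$\hat\sigma^S_{k,k+1}=\sigma^S_{M-k,M-k+1},\qquad \hat\sigma^1_{k,k-1}=\sigma^1_{M-k+1,M-k}.$$

This gives (a)–(c). Also $d_1=0$ and $d_M=1$, for otherwise a constant action would be optimal. So the mirror does not start at an exit.

Its chance of stopping in any one period is $O(\sqrt\eta)$. From any memory state, it stops within $N$ periods with chance at least a constant times $\sqrt\eta$. This gives the order of $\mathbb E^\theta\tau$. Finally, $\Pr^\theta(T<\tau)=\mathbb E^\theta[1-\delta^\tau]\le\eta\,\mathbb E^\theta\tau$. ∎

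The DM is offered about $1/\eta$ free signals, and optimally reads only on the order of $1/\sqrt\eta$ of them.

## 7. Behavioral Predictions

First, *extreme stubbornness depends on the inability to act*. Wilson's most confident selves react to contrary evidence with vanishing chance as $\eta\to0$. By Corollary 1, the most confident selves of a DM who may stop react to the strongest contrary signal with a chance bounded away from zero. The rare event is now commitment after a confirming signal.

Second, *biases that do not involve order are unchanged*. By (4), a protocol and its mirror take action 1 with the same chance, conditional on how many times each signal occurs before the deadline. Data on signal counts and choices cannot distinguish them.

Third, *order effects are reversed*. For an ordinary protocol, let $D(s_1\cdots s_t)$ be the difference between the largest and smallest entries of $\sigma^{s_1}\cdots\sigma^{s_t}d$. It bounds the influence on choice of everything seen before these $t$ signals.

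**Corollary 2 (Forgetting and Response Times).** *For any monotone ordinary protocol and any $t$,*

$$\mathbb E^\theta D(s_1\cdots s_t)=\Pr{}^\theta(\tau>t),$$

*where $\tau$ is the stopping time of its mirror.*

*Proof.* As in Lemma 2, entry $i$ of $\sigma^{s_1}\cdots\sigma^{s_t}d$ is the chance that the mirror lies above $M-i$ after reading $s_t\cdots s_1$. Entry $M$ minus entry 1 is the chance that it has reached neither exit. ∎

So one DM's forgetting curve is the other's response time distribution.

Under the assumptions of §6, arbitrarily rewriting the first $\lfloor T/2\rfloor$ signals changes the optimal ordinary DM's choice chance, on average, by at most

$$\Pr{}^\theta(T<2\tau)\le2\eta\,\mathbb E^\theta\tau=O(\sqrt\eta).$$

For the DM who may stop, the same is true of the last $\lfloor T/2\rfloor$ signals. Wilson's prediction that first impressions matter fixes the length of the history as $\eta\to0$. Over a history of typical length, her DM relies on late evidence, and it is the DM who may stop who relies on early evidence.

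## 8. Related Literature and Conclusion

**A. Probability and Computer Science.** The closest precedent for Proposition 1 is in Hellman and Cover (1970). They show that with an infinite sample, a reducible automaton obeys their error bound for one state fewer. This corresponds to one of the two inequalities in the limit $\eta\to0$, where values are explicit. Berg, Ordentlich, and Shayevitz (2023) survey the subsequent work. For a fixed sample size and symmetric binary signals, Flower and Hellman (1972) found ladders numerically, and Samaniego (1974) treated symmetric three-state machines. Proposition 5 covers every memory size, but for a geometric horizon.

Lemma 2 applies the duality of Siegmund (1976) signal by signal. Its reading as a time reversal appears in Asmussen and Sigman (1996), and the stopping time in Corollary 2 is a backward coupling time in the spirit of Propp and Wilson (1996). These works take the monotone process as given. Monotonicity matters, since reversing a general deterministic automaton can require exponentially many states (Leiss 1981). The proof of Lemma 1 borrows self-generation from Abreu, Pearce, and Stacchetti (1990). Poupart and Boutilier (2003) use a related improvement step for finite-state controllers.

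**B. Psychology.** Hogarth and Einhorn (1992) review the evidence for both primacy and recency. Zhang, Bogacz, and Holmes (2009) compare diffusion models with absorbing and reflecting boundaries, and find similar performance with different weighting of early and late evidence. They compare two specified mechanisms. Here the equivalence holds after optimizing over all finite-state mechanisms.

**C. Economics.** The model, the cutoff characterization, and the small-$\eta$ results that I use are Wilson's (2014). Her equilibrium notion builds on Piccione and Rubinstein (1997). Jehiel and Steiner (2020) study a memoryless agent who chooses when to stop, which corresponds to $N=1$. Chatterjee and Hu (2023) and Hu (2023) study finite automata in Wald's problem. Propositions 1–3 give exact translations between bounded-memory problems with chosen and imposed stopping.

The constant termination chance is used in Lemma 1, where it lets one pair of numbers summarize the future of each memory state. I do not know for which other deadline distributions the exchange rate remains exact.

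## A. Omitted Proofs

### A.1 Monotone Domination: Proof of Lemma 1

I prove a more general statement. Fix a compact convex polygon $R\subseteq[0,1]^2$, possibly a segment or a point. Each memory state chooses a terminal vector $r_i\in R$, and values solve $u^\theta=\eta r^\theta+\delta P^\theta u^\theta$. Any exits have terminal vectors $(0,0)$ and $(1,1)$. The monotone protocol constructed below has terminal vectors that advance along the undominated frontier of $R$. Lemma 1 is the case $R=\{(d,d):0\le d\le1\}$.

Consider lists $z=(z_i)$ of points in $\mathbb R^2$, one for each state, with any exits fixed at $(0,0)$ and $(1,1)$. Define

$$K=\operatorname{conv}\{z_i\},\qquad B(z)=\eta R+\delta\sum_s\mu_s\circ K,$$

where $\mu_s\circ z=(\mu^H_sz^H,\mu^L_sz^L)$. Call the list *attainable* if, for each memory state $i$, some $b_i\in B(z)$ dominates $z_i$.

**Step 1:** *An attainable list is dominated, state by state, by the values of a protocol.*

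*Proof.* Write $b_i=\eta r_i+\delta\sum_s\mu_s\circ\sum_j\sigma^s_{ij}z_j$, and put $b_i=z_i$ at exits. The values of $(\sigma,r)$ obey

$$u^\theta-z^\theta=\sum_{t\ge0}(\delta P^\theta)^t(b^\theta-z^\theta). \tag{8}$$

This is nonnegative for $\theta=H$ and nonpositive for $\theta=L$. ∎

**Step 2:** *The values of any protocol are dominated by an attainable list $z$ in which each memory state's point is an undominated point of $B(z)$.*

*Proof.* Consider the attainable lists that dominate the given values state by state. This set contains those values, is closed, and is bounded by Step 1. Choose a member maximizing $\sum_i(z^H_i-z^L_i)$.

Suppose some $b\in B(z)$ with $b\ne z_i$ dominates $z_i$, for a memory state $i$. Replace $z_i$ by $b$. Each point of the old $B(z)$ is dominated by a point of the new one, so the list stays attainable. But the sum rises, a contradiction. Attainability now forces $z_i\in B(z)$. ∎

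**Step 3:** *This list consists of the values of a monotone protocol.*

*Proof.* The undominated frontier of a convex polygon is a path along which both coordinates increase, with edges ordered by decreasing $\Delta^H/\Delta^L$. The frontier of a sum of polygons starts at the sum of their starting points, and traverses all their edges in this order. So a point advancing along the frontier of the sum can be written as a sum of points that each advance weakly along their own frontier.

Label the memory states in increasing order of $z^H_i$. Any exits stay at the ends, since $0\le z^H_i\le1$. By Step 2, for memory states we can write

$$z_i=\eta r_i+\delta\sum_s\mu_s\circ k^s_i,$$

where $r_i$ and each $k^s_i$ advance weakly with $i$ along the frontiers of $R$ and $K$.

Each vertex of the frontier of $K$ is some $z_j$. Choose one such label for each vertex. These labels increase along the frontier, because $z^H$ does. Let $\sigma^s_i$ be the lottery over adjacent vertices whose mean is $k^s_i$. Its tails are nondecreasing in $i$. The protocol is thus monotone, and $z$ solves its value equation. ∎

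### A.2 Regularity: Proof of Lemma 3

By Proposition 1, $W(M-1)>W(M-2)$. So in either problem, no protocol with fewer memory states is optimal. Fix an optimal protocol of either kind.

**Step 1:** *It is a team equilibrium, and $v_i(x_i)=V(x_i)$ at each reached memory state.*

*Proof.* Differentiate $a^\theta=\eta g(I-\delta P^\theta)^{-1}d$. For reached $i$, the payoff derivatives in $\sigma^s_{ij}$, $g_j$, and $d_i$ are respectively

$$(\delta/\eta)f^L_i\mu^L_s\,v_j(x_i\xi(s)),\qquad v_j(\beta),\qquad f^L_i(x_i-1).$$

So the first-order conditions are the equilibrium conditions. The set where $v_i=V$ is an interval containing all arrivals at $i$, and hence their average $x_i$. ∎

**Step 2:** *All memory states are reached, none has the same value pair as another state, and no two share a belief.*

*Proof.* An unreached memory state could be deleted.

If $u_i=u_j$, redirect all entries into memory state $i$ to state $j$. The old values still solve (1), so the payoff is unchanged, and $i$ is unreached.

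If memory states $i$ and $j$ share a belief, then $f^\theta_j=cf^\theta_i$ with $c$ independent of $\theta$. Merge them, averaging their transition and decision rules with weights $1/(1+c)$ and $c/(1+c)$. The old distribution, with these two masses added, solves (1) for the merged protocol. The payoff is again unchanged.

Each case yields an optimal protocol with fewer memory states, a contradiction. ∎

**Step 3:** *With memory states labeled by belief, $u^H_i$ strictly increases and the protocol is monotone.*

*Proof.* Suppose that state $i$ is best at $x$ and state $j$ is best at $x'>x$. Adding the two inequalities gives $u^H_i\le u^H_j$. If equality holds, the two lines coincide. So by Steps 1 and 2, $u^H$ strictly increases across memory states.

By full support, $u^H_i\in\{0,1\}$ implies $u^L_i=u^H_i$. In a stopping protocol, Step 2 therefore puts every memory state strictly between the exits.

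It follows that every best destination at a lower posterior lies weakly below every best destination at a higher one. So transitions are monotone, and equilibrium condition 2 makes $d$ monotone. ∎

**Step 4 (Completing the Proof).** The protocol's image under the mirror map, or its inverse, is optimal in the other problem. Steps 1–3 apply to that image. Its values are nondecreasing by (5), so it is already labeled by belief. Its memory states are all reached, and their beliefs strictly increase. By (7), the original protocol has strictly increasing values for both $\theta$, and strictly increasing cutoffs. ∎

### A.3 Balanced Signals: Proof of Proposition 5(a)

By (3), the mirror of a ladder is a ladder. So by Proposition 2(b), it suffices to treat ordinary protocols. Note that $\xi(1)=1/\rho$ and $\xi(S)=\rho$.

**Step 1:** *Suppose a regular ordinary team equilibrium has a pure initial state, and $y_{j+1}\ge\rho y_j$ for $1\le j\le M-2$. Then $y_{i-1}<x_i<y_i$ for all $i$, and the protocol is a ladder.*

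*Proof.* All arrivals at $i$ lie in $[y_{i-1},y_i]$. I show $x_i<y_i$ by induction. In state 1, signal 1 gives the posterior $x_1/\rho<y_1$, which must arrive at state 1. So $x_1<y_1$.

Let $2\le i\le M-1$. Every posterior formed below $i$ is at most

$$\rho x_{i-1}<\rho y_{i-1}\le y_i .$$

If one of them arrives at $i$, then $x_i<y_i$. Otherwise the block $\{1,\dots,i-1\}$ is never left. It does not contain the initial state, since $i$ is reached. Summing (1) over the block gives

$$\eta\sum_{j<i}f^\theta_j=\delta\sum_{j\ge i}\sum_s f^\theta_j\mu^\theta_s\sum_{k<i}\sigma^s_{jk}.$$

The block's pooled belief is thus an average of posteriors that are at least $x_i/\rho$. It is also at most $x_{i-1}$. Hence $x_i\le\rho x_{i-1}<y_i$.

Symmetrically, $x_i>y_{i-1}$. So posteriors formed in state $i$ lie strictly below $y_{i+1}$ and strictly above $y_{i-2}$, whenever these cutoffs exist. This rules out jumps. ∎

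Now fix an optimal protocol. First make $g$ pure, and then make $d$ pure, preserving optimality each time. The first change preserves values and the second preserves beliefs. So by Lemma 3, neither alters the order of states, and neither alters $\sigma$.

Then $d_i=1$ exactly when $i>m$, where $1\le m<M$ because $\Pi(M)>\Pi(1)$. Put $c=y_m$. For a function $U$ and an action $d\in\{0,1\}$, define

$$QU(x)=\sum_s\mu^L_sU(x\xi(s)),\qquad F_d[U](x)=\eta d\,(x-1)+\delta QU(x)-U(x).$$

By (2),

$$F_0[V]\ge0\ \text{ on }(0,c],\qquad F_1[V]\ge0\ \text{ on }[c,\infty). \tag{9}$$

Build a grid outwards from $c_0=c$. While some cutoff exceeds $c_n$, let $c_{n+1}$ be the larger of $\rho c_n$ and the least cutoff above $c_n$. Proceed symmetrically below $c$. Each step reaches or passes a new cutoff, so the grid has at most $M-1$ points.

The grid cuts $(0,\infty)$ into at most $M$ closed cells. The endpoints of each cell between two grid points have ratio at least $\rho$. Call a cell *short* if that ratio is exactly $\rho$. By construction, $V$ is affine on all other cells.

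Let $\tilde V$ replace $V$ by its chord on each short cell. Then $\tilde V$ is convex, is affine on each cell, lies weakly above $V$, and equals $V$ at grid points. Assign action 0 to cells left of $c$, and action 1 to cells right of $c$.

**Step 2:** *On each cell, $F_d[\tilde V]\ge0$ for the assigned action $d$.*

*Proof.* At points where $\tilde V=V$, this follows from (9) and $Q\tilde V\ge QV$. That covers all cells that are not short, and the endpoints of short cells. For a short cell $C$, the intervals $\rho C$ and $C/\rho$ each lie within one cell. So $F_d[\tilde V]$ is affine on $C$, and is nonnegative at both endpoints. ∎

**Step 3:** *Each cell has an interior point at which $F_d[\tilde V]=0$ for the assigned action $d$.*

*Proof.* Write the piece of $\tilde V$ on cell $k$ as $xz^H_k-z^L_k$. By Step 2, for all $x>0$,

$$xz^H_k-z^L_k\le\tilde V(x)\le\eta\max(x-1,0)+\delta Q\tilde V(x)=\max_{b\in B(z)}(xb^H-b^L).$$

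By the separating hyperplane theorem, some point of $B(z)$ dominates $z_k$. So the list $z$ is attainable.

Take the protocol from Step 1 of A.1, and start it in a state whose cell contains $\beta$. It has at most $M$ states and earns at least $\tilde V(\beta)\ge V(\beta)=\Pi(M)$. So it is optimal, has exactly $M$ states, and earns exactly $\tilde V(\beta)$. All its states are reached, by Lemma 3. By (8), any $b_k\ne z_k$ would make its payoff strictly exceed $\tilde V(\beta)$. Its values are therefore exactly $z$.

By Lemma 3, it is a regular team equilibrium, and its cutoffs are the grid points. By Step 1 of this subsection, its belief $\tilde x_k$ is interior to cell $k$. Equation (2) and the equilibrium conditions give

$$\tilde V(\tilde x_k)=\eta\max(\tilde x_k-1,0)+\delta Q\tilde V(\tilde x_k).$$

So $F_d[\tilde V](\tilde x_k)\le0$, and Step 2 gives equality. ∎

**Step 4 (Completing the Proof).** Suppose that $\tilde V\ne V$ on some cell right of $c$. Let $[a,\rho a]$ be the rightmost such cell. By convexity, $\tilde V>V$ on its interior. On this cell, $F_1[\tilde V]$ is affine and nonnegative, and has an interior zero. So it vanishes at $\rho a$.

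On the next cell to the right, $F_1[\tilde V]$ is convex and nonnegative. It vanishes at $\rho a$ and at an interior point, and hence between them. But $\tilde V=V$ on that cell. So for $\rho a<x<\rho^2a$,

$$F_1[\tilde V](x)\ge F_1[V](x)+\delta\mu^L_1\,(\tilde V-V)(x/\rho)>0,$$

a contradiction. Left of $c$, use the leftmost altered cell, action 0, and signal $S$ in the same way.

Thus $\tilde V=V$. The original cutoffs are then the grid points, and Step 1 shows that the original protocol is a ladder. ∎

### A.4 Short Horizons: Proof of Proposition 5(b), and Two Examples

Consider any finite decision problem in which the Bayesian action is unique after each string of length at most $n$. Say that a protocol *matches* if it surely takes that action after each such string.

Relative to a Bayesian, a matching protocol loses $O(\delta^{n+1})$ as $\delta\to0$. In a compact family with no matching member, every protocol loses at least a fixed positive multiple of $\eta\delta^n$. So for $\eta$ near one, a matching protocol strictly beats the whole family.

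**Proof of Proposition 5(b).** Let signal $b$ maximize $|\log\xi|$. Interchanging the states of the world and the actions if needed, assume $\alpha=\log\xi(b)>0$. Since the signal is unbalanced, some $s$ has $\gamma=|\log\xi(s)|\in(0,\alpha)$. Choose $t=-\log\beta$ as follows, avoiding the countably many values that produce ties.

- If $\xi(s)>1$, take $\gamma<t<\min(\alpha,2\gamma)$ and $n=2$. A Bayesian takes action 0 after the empty string and $s$, and action 1 after $b$ and $ss$.
- If $\xi(s)<1$, take $0<t<\alpha-\gamma$ and $n$ large. A Bayesian takes action 0 after the empty string, $s$, and $s^{n-1}b$, and action 1 after $b$ and $sb$.

Suppose a ladder matches, and let $m$ be its highest state with $d_m=0$. Both initially and after $s$, it surely takes action 0, yet one more signal can surely switch the action. So at both times it is surely in state $m$. Signal $s$ therefore leaves $m$ fixed. This gives $\varphi(ss)=0$ in the first case and $\varphi(s^{n-1}b)=1$ in the second, a contradiction.

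For large $M$, an ordinary protocol can record all strings of length at most $n$, and so match. For $\eta$ near one, it beats every ladder with at most $M+1$ states, counting exits. Since $W(M-1)=\Pi(M)$, no ladder is optimal in either problem. ∎

**Three actions.** Take the symmetric binary signal and an even prior. The DM can bet on either state, earning 1 if correct and 0 otherwise, or take a sure payoff in $(\frac12,q)$. A stopping DM has an exit for each action.

Let $n=2$. A three-state counter of $h$'s minus $l$'s, truncated at $\pm1$, matches. A matching stopping protocol cannot have stopped after the empty string, $h$, or $l$, since the Bayesian action may still change. These three strings call for different actions, and so need three memory states. Thus $W(2)<\Pi(3)$ for $\eta$ near one.

**Three states of the world.** Let three equally likely states give action 1 the payoffs $-1$, $3$, and $-1$, while action 0 pays zero. In these states, let signals $(h,l)$ have chances $(4\gamma,\gamma/4)$, $(\gamma,\gamma)$, and $(\gamma/4,4\gamma)$. A third signal takes the remaining chance.

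For small $\gamma>0$ and strings of length at most 2, a Bayesian takes action 1 exactly when $h$ and $l$ have occurred equally often. The same counter, with $d=(0,1,0)$, matches. A matching stopping protocol again cannot have stopped after the empty string, $h$, or $l$. The first of these calls for a different action from the other two, and those two call for different actions after a further $l$. So three memory states are needed, and $W(2)<\Pi(3)$ for $\eta$ near one.
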